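\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\so}{\sigma^2_{\mathrm{opt}}}
\newcommand{\cS}{\mathcal{S}}

\title{Optimal sub-Gaussian variance proxy for arbitrary 3-mass distributions and categorical vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal sub-Gaussian variance proxy of every distribution with three atoms, whatever their masses, their positions and the dimension. The same theorem covers any number $N$ of atoms in orthocentric position, and in particular all categorical vectors. The optimal proxy is the maximum of the top eigenvalue of the covariance and of at most $N$ numbers, each given by two explicit equations in two real unknowns. For a class that contains all categorical vectors and the equally spaced 3-mass distributions of Atouani, Marchal and Arbel, we give a necessary and sufficient condition for the optimal proxy to be a logarithmic mean.
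\end{abstract}

\section{Introduction}

The constant in a sub-Gaussian bound passes directly into the exponent of the concentration inequalities derived from it \citep{BLM}, so its best value is of interest. We work with random vectors and the Euclidean norm $|\cdot|$.

\begin{definition}[Sub-Gaussian vectors]
Let $Y$ be a bounded random vector in $\R^d$ with mean $\mu$. A number $s>0$ is a \emph{variance proxy} of $Y$ if
\[
g_Y(\lambda;s):=\tfrac12 s|\lambda|^2-\ln\E\, e^{\langle\lambda,Y-\mu\rangle}\ge0\qquad\text{for all }\lambda\in\R^d .
\]
The smallest one is the \emph{optimal variance proxy} $\so$. It is at least the largest eigenvalue $v$ of the covariance matrix of $Y$.
\end{definition}

For two atoms at distance one, with masses $p$ and $1-p$, the inequality of \citet{KS} gives $\so=(1-2p)/(2\ln\frac{1-p}{p})$; see also \citet{BK}. Several continuous families were treated by \citet{MA} and \citet{AMN}. The closest work to ours is that of \citet{AMA}, who study three equally spaced atoms on the line. With masses $p_1,p_2$ at $\pm1$ and $p_3$ at $0$, they prove that
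\begin{equation}\label{eq:AMA}
\so=2L(p_1,p_2)\quad\text{if }p_3\le4\sqrt{p_1p_2},\qquad\text{where } L(x,y):=\frac{x-y}{\ln x-\ln y},\quad L(x,x):=x .
\end{equation}
For larger $p_3$ they compare this number with a second one, obtained from the root of a scalar equation. They leave open unequal spacings and, apart from the discrete uniform law, more than three atoms.

Two other lines of work are related. First, the entropy form of the problem \citep{BG} involves the free energy of a mean-field spin model. For categorical vectors this is the Curie--Weiss--Potts model, studied without field by \citet{EW}, with a field on one colour by \citet{BCC}, and with three colours and a general field by \citet{KM}. Second, $e^{-g_Y(\cdot;s)}$ is proportional to a Gaussian mixture, and \citet{OK} proved that three Gaussian components with a common covariance have at most four modes. Their proof reduces the critical points to roots of scalar equations, one for each choice of a dominant coordinate. We use a reduction of the same kind, and for $N=3$ our Lemma~\ref{lem:shape} overlaps with their analysis. A count of modes concerns one value of $s$, however. As $s$ varies, local minima of $g_Y$ appear and disappear, so such a count does not limit the number of values of $s$ at which one of them has height zero. Our main task is to control this dependence on $s$.

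\paragraph{Contributions and outline.}
Section~\ref{sec:charac} states the main result, Theorem~\ref{thm:main}, which expresses $\so$ through at most $N$ numbers for $N$ atoms in orthocentric position. Theorem~\ref{thm:closed} gives the exact range of validity of the logarithmic-mean formula. Every triple of points is in orthocentric position, so Section~\ref{sec:three} obtains all 3-mass distributions, including those with unequal spacing on the line. For equal spacing, it replaces the sufficient condition in \eqref{eq:AMA} by a necessary and sufficient one. Section~\ref{sec:cat} treats categorical and multinomial vectors. The proofs are in the appendices and use none of the results cited above.

\section{Characterization of the optimal variance proxy}\label{sec:charac}

Let $Y$ take $N\ge3$ distinct values $a_1,\dots,a_N\in\R^d$ with positive probabilities $p=(p_1,\dots,p_N)$. We say that the atoms are in \emph{orthocentric position} if there are real numbers $\gamma_j$ such that
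\begin{equation}\label{eq:ortho}
|a_i-a_j|^2=\gamma_i+\gamma_j\qquad(i\ne j).
\end{equation}
The name comes from the geometry of simplices \citep{EHM}. Condition \eqref{eq:ortho} holds for any three points, and for any number of mutually orthogonal vectors. We assume it throughout. At most one $\gamma_j$ is non-positive. We label the atoms so that the numbers $b_j:=\gamma_jp_j$ satisfy
\[
b_1\ge b_2\ge\dots\ge b_N,\qquad\text{and we put}\qquad \ell:=L(b_1,b_2).
\]

To each $i$ with $\gamma_i>0$ we attach an explicit curve $x\mapsto q=q^{(i)}(x;s)$. Put $q_i=x>0$. For $j\ne i$, let $q_j$ be the smallest positive solution, when there is one, of
\begin{equation}\label{eq:curve}
\ln\frac{q_j}{p_j}-\frac{\gamma_j(q_j-p_j)}{s}=\ln\frac{x}{p_i}-\frac{\gamma_i(x-p_i)}{s}.
\end{equation}
In terms of the principal branch $W_0$ of the Lambert function,
\[
q_j=-\frac{s}{\gamma_j}W_0\Big(-\frac{\gamma_jc_j}{s}\Big),\qquad c_j=\frac{p_jx}{p_i}\,e^{(b_i-b_j-\gamma_ix)/s},
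\]
with $q_j=c_j$ if $\gamma_j=0$. The \emph{tangency system} of atom $i$ is
\begin{equation}\tag{$T_i$}
\Theta_i(x;s):=\sum_{j=1}^Nq_j=1,\qquad E_i(x;s):=\frac12\sum_{j=1}^N(p_j+q_j)\ln\frac{q_j}{p_j}=0 .
\end{equation}
By a \emph{root} we mean a solution $x$ of $\Theta_i(x;s)=1$. It is an \emph{up-crossing} if $\Theta_i(\cdot;s)-1$ changes sign there from negative to positive. A solution $(x,s)$ of $(T_i)$ is \emph{admissible} if $s>v$, $q\neq p$ and $x$ is an up-crossing. It is \emph{dominant} if $\gamma_ix>s>\gamma_jq_j$ for all $j\ne i$.

\begin{definition}[Candidate values]\label{def:S}
The set $\cS_i$ consists of the values of $s$ in the admissible solutions of $(T_i)$ that meet the restriction in the following table. In the two remaining cases it is given directly.
\begin{center}
\begin{tabular}{lll}
Index & Case & Restriction\\\hline
$i=1$ & always & $s\ge\ell$\\
$i=2$ & $\gamma_2>\gamma_1$ & dominant, $s>\ell$\\
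$i=2$ & $\gamma_2<\gamma_1$ & $s<\ell$\\
$i\ge3$ & $\gamma_i>\max(\gamma_2,\dots,\gamma_{i-1})$ & dominant\\\hline
$i=2$ & $\gamma_2=\gamma_1$ & $\cS_2:=\{\ell\}$\\
$i\ge3$ & $\gamma_i\le\max(\gamma_2,\dots,\gamma_{i-1})$ & $\cS_i:=\emptyset$
\end{tabular}
\end{center}
\end{definition}

\begin{theorem}[Optimal variance proxy in orthocentric position]\label{thm:main}
Under \eqref{eq:ortho}, for all masses $p$,
\begin{equation}\label{eq:main}
\so=\max\big(\{v\}\cup\cS_1\cup\dots\cup\cS_N\big).
\end{equation}
Each of the restricted systems in Definition~\ref{def:S} has at most one admissible solution, except that $(T_2)$ has at most two when $\gamma_2<\gamma_1$.
\end{theorem}

In the exceptional case, $\cS_2$ lies below $\ell$, so it matters only if $\cS_1$ is empty. Thus at most $N$ numbers have to be compared with $v$. Each comes from two equations in two unknowns, whatever $N$ and $d$.

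When the first two atoms share the largest parameter $\gamma_j$, only one system is left, and we can decide exactly when it is not needed.

\begin{theorem}[Exact range of the closed form]\label{thm:closed}
Suppose that $\gamma_1=\gamma_2=\gamma\ge\gamma_j$ for all $j$, so that $\ell=\gamma L(p_1,p_2)$. If $(T_1)$ has an admissible solution with $s\ge\ell$, it is unique and $\so=s$. Otherwise $\so=\max(v,\ell)$. Moreover:
\begin{enumerate}
\item[(i)] Let $p_1>p_2$. If $\Theta_1(\ell/\gamma;\ell)<1$, then $\so=\ell$. Otherwise $\Theta_1(\cdot;\ell)=1$ has a unique root $x^\circ$ in $(0,\ell/\gamma]$, and $\so=\ell$ if and only if $E_1(x^\circ;\ell)\ge0$.
\item[(ii)] Let $p_1=p_2$. Then $\so=\ell$ if and only if
\begin{equation}\label{eq:43}
\sum_{j\ge3}\frac{p_j}{1-b_j/b_1}\le\frac43\,p_1,
\end{equation}
where a term with zero denominator is $+\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
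All $N$ sets can be non-empty. Take $a_j=e_j/\sqrt{p_j}$, where $(e_j)$ is the standard basis and $\frac12>p_1>\dots>p_N$. Then $\gamma_j=1/p_j$ and $b_j=v=\ell=1$. With $r_i=(1-p_i)/p_i$ and $s_i=L(r_i,1/r_i)>1$, the pair $(1-p_i,s_i)$ is a dominant solution of $(T_i)$, with $q_j=p_j/r_i$ for $j\ne i$. There $\partial_x\Theta_i$ has the sign of $s_i-1$. Hence $\cS_i=\{s_i\}$.
\end{remark}

\section{Application to 3-mass distributions}\label{sec:three}

\subsection{Atoms in arbitrary position}

Three points always satisfy \eqref{eq:ortho}, with $\gamma_i=\langle a_j-a_i,a_k-a_i\rangle$ for $\{i,j,k\}=\{1,2,3\}$. Since $\gamma_i-\gamma_j=|a_i-a_k|^2-|a_j-a_k|^2$, the cases of Definition~\ref{def:S} are comparisons of side lengths, and Theorem~\ref{thm:main} reads as follows.

\begin{corollary}[All 3-mass distributions]\label{cor:three}
For any distribution with three atoms in $\R^d$, we have $\so=\max(\{v\}\cup\cS_1\cup\cS_2\cup\cS_3)$, where:
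\begin{itemize}
\item $\cS_1$ has at most one element.
\item $\cS_2$ has at most one element if $|a_2-a_3|>|a_1-a_3|$, equals $\{\ell\}$ if these distances are equal, and has at most two elements otherwise.
\item $\cS_3$ has at most one element. It is empty unless the triangle is acute and $|a_1-a_3|>|a_1-a_2|$.
\end{itemize}
\end{corollary}

On the line, the atoms $-\alpha<0<\beta$ have parameters $\alpha(\alpha+\beta)$, $-\alpha\beta$ and $\beta(\alpha+\beta)$. The middle atom receives the label $3$, $\cS_3$ is empty and $v=\operatorname{Var}[Y]$. This settles the case of unequal spacing.

\begin{remark}
The corollary also describes all positive definite matrix proxies of a 3-mass vector. Indeed, $\ln\E\,e^{\langle\lambda,Y-\mu\rangle}\le\frac12\lambda^\top\Sigma\lambda$ for all $\lambda$ if and only if the 3-mass vector $\Sigma^{-1/2}Y$ has $\so\le1$.
\end{remark}

\subsection{Isosceles triangles and equally spaced atoms}

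If the triangle is isosceles with apex angle at least $\pi/2$, then $\gamma_1=\gamma_2>0\ge\gamma_3$, and Theorem~\ref{thm:closed} applies to all masses. An apex angle of $\pi$ gives equally spaced atoms, for which the criterion becomes elementary.

\begin{corollary}[Equally spaced atoms]\label{cor:equal}
Let $Y$ take the values $1,-1,0$ with probabilities $p_1,p_2,p_3$, where $p_1\ge p_2$. Then $\so=\max(\{\operatorname{Var}[Y],2L(p_1,p_2)\}\cup\cS_1)$, and $\cS_1$ has at most one element. For $p_1>p_2$,
\begin{equation}\label{eq:region}
\so=2L(p_1,p_2)\iff p_3+2\sqrt{p_1p_2}\le(p_2/p_1)^{(p_1-p_2)/4}.
\end{equation}
For $p_1=p_2$, the closed form holds if and only if $p_1\ge\frac16$.
\end{corollary}

The threshold $\frac16$ is the one found by \citet{AMA}. The region \eqref{eq:region} is strictly larger than the one in \eqref{eq:AMA}: it contains $(p_1,p_2,p_3)=(0.8,0.001,0.199)$.

\begin{remark}
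The corollary also corrects Theorem~3.5 of \citet{AMA}, which for $p_3>4\sqrt{p_1p_2}$ looks for a second tangency only at $\lambda>0$. For $(p_1,p_2,p_3)=(0.5,0.01,0.49)$, the third derivative of the cumulant-generating function is negative on $\lambda>0$, so there is no such tangency. That statement then returns $2L(p_1,p_2)\approx0.2505$, which is less than $\operatorname{Var}[Y]=0.2699$.
\end{remark}

\section{Optimal variance proxy for categorical vectors}\label{sec:cat}

Let $Y=e_j$ with probability $p_j$, where $p_1\ge\dots\ge p_N>0$. All $\gamma_j$ equal $1$, and $v$ is the largest eigenvalue of $\operatorname{diag}(p)-pp^\top$. Theorem~\ref{thm:closed} therefore applies without any condition on $p$.

\begin{corollary}[Categorical vectors]
We have $\so=\max(\{v,L(p_1,p_2)\}\cup\cS_1)$, and $\cS_1$ has at most one element. Theorem~\ref{thm:closed} with $\gamma=1$ decides whether $\so=L(p_1,p_2)$. In particular, if $p_1=p_2$, then $\so=p_1$ if and only if $\sum_{j\ge3}p_j/(p_1-p_j)\le\frac43$.
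\end{corollary}

A multinomial vector with $n$ trials has optimal proxy $n\so$. By Lemma~\ref{lem:dual}, $\so$ is also the best constant in the inequality $|q-p|^2\le2\so D(q\|p)$, where $D$ is relative entropy. This is the Euclidean counterpart of the distribution-dependent Pinsker inequality of \citet{OW}. For uniform $p$, the solution of $(T_1)$ is $x=1-1/N$ and $s=(N-2)/(2(N-1)\ln(N-1))$, the known critical temperature of the Curie--Weiss--Potts model \citep{EW}.

\section{Discussion}

The description of $\so$ as the largest of a few tangency values needs neither equal spacing nor dimension one, and it extends to any number of atoms under \eqref{eq:ortho}. That condition is essential to our method, because it makes the entropy form of the problem a sum of functions of one variable. Four or more points on a line do not satisfy it and are not covered. We also do not count all the solutions of the tangency systems. The restrictions in Definition~\ref{def:S} discard solutions that are not needed for the maximum, and the uniqueness proofs rely on them.

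\appendix

\section{Proofs for Section~\ref{sec:charac}}

We first pass to the entropy form and study it for fixed $s$. We then let $s$ vary, and finally prove the two theorems.

\subsection{Entropy form}

If $\sum_j\delta_j=0$, then \eqref{eq:ortho} gives
\begin{equation}\label{eq:diag}
\Big|\sum_j\delta_ja_j\Big|^2=-\sum_{i<j}\delta_i\delta_j|a_i-a_j|^2=\sum_j\gamma_j\delta_j^2 .
\end{equation}
Suppose that $\gamma_k<0$, and put $A=\sum_{j\ne k}1/\gamma_j$. The choice $\delta_j=1/\gamma_j$ for $j\ne k$ gives $A+\gamma_kA^2\ge0$. Hence
\begin{equation}\label{eq:psd}
\sum_j1/\gamma_j\le0\qquad\text{if some $\gamma_k$ is negative.}
\end{equation}
For a probability vector $q$, let $\mu_q=\sum_jq_ja_j$, $D(q\|p)=\sum_jq_j\ln(q_j/p_j)$ and
\[
F_s(q)=D(q\|p)-\frac{|\mu_q-\mu|^2}{2s}.
\]
The first assertion below is the standard duality used by \citet{BG}.

\begin{lemma}\label{lem:dual}
A number $s$ is a variance proxy if and only if $F_s\ge0$. We have $b_2\le v\le\so$, and $p$ is a local minimizer of $F_s$ for $s>v$. If $s=\so>v$, then $F_s(q)=0$ for some $q\ne p$.
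\end{lemma}

\begin{proof}
Minimizing $D(q\|p)-\langle\lambda,\mu_q-\mu\rangle+s|\lambda|^2/2$ over $q$ gives $g_Y$, and minimizing it over $\lambda$ gives $F_s$. So $g_Y$ and $F_s$ have the same infimum, and
\[
\so=\sup_{q\ne p}\frac{|\mu_q-\mu|^2}{2D(q\|p)} .
\]
The upper limit of this ratio as $q\to p$ is the maximum of $|\sum\delta_ja_j|^2/\sum(\delta_j^2/p_j)$ over $\delta\neq0$ with $\sum\delta_j=0$, which is $v$. Thus $p$ is a local minimizer for $s>v$, and the supremum is attained if it exceeds $v$. Taking $\delta=e_1-e_2$ gives $v\ge(b_1/p_1+b_2/p_2)/(1/p_1+1/p_2)\ge b_2$.
\end{proof}

Put $\xi_j(y)=\gamma_j(y-p_j)/s-\ln(y/p_j)$. By \eqref{eq:diag},
\begin{equation}\label{eq:sep}
F_s(q)=-\sum_j\int_{p_j}^{q_j}\xi_j(y)\,dy .
\end{equation}
A positive probability vector $q$ is thus critical if and only if the $\xi_j(q_j)$ are all equal. In that case $\sum_j(q_j-p_j)\xi_j(q_j)=0$, which gives $F_s(q)=\frac12\sum_j(p_j+q_j)\ln(q_j/p_j)$. Since \eqref{eq:curve} says that $\xi_j(q_j)=\xi_i(x)$, every root $x$ gives a critical point $q^{(i)}(x;s)$, at which $F_s=E_i(x;s)$.

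The function $\xi_j$ is strictly decreasing on $\{y:\gamma_jy\le s\}$. If $\gamma_j>0$, then
\[
\xi_j(y)=u_j+\psi(\gamma_jy/s),\qquad\text{where}\quad\psi(t)=t-1-\ln t,\quad u_j=-\psi(b_j/s).
\]
The symbol $u_j$ is used only when $\gamma_j>0$. For $s\ge b_2$,
\begin{equation}\label{eq:order}
u_2\ge u_3\ge\cdots,\qquad u_1-u_2=(1-\ell/s)\ln(b_1/b_2).
\end{equation}
In particular $u_1$ is maximal if $s\ge\ell$. If $v<s<\ell$, then $b_1>s>b_2$, $u_2$ is maximal and $u_2>u_1$. The set of $x$ for which $q^{(i)}(x;s)$ exists and satisfies $\gamma_ix>s>\gamma_jq_j$ for all $j\neq i$ is the open half-line
\[
D_i(s)=\{x:\ \gamma_ix>s\text{ and }\xi_i(x)>u_j\text{ for all }j\}.
\]

\subsection{A fixed value of $s$}

We shall need the following lemma for constants $\kappa_j$ that do not all come from the same $s$. Fix $i$ with $\gamma_i>0$, and real numbers $\kappa_j$ for $j\ne i$. Let $m_j(t)$ be the smallest positive solution of
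\[
\ln m-\gamma_jm=\ln t-t+\kappa_j,\qquad\text{and put}\qquad K(t)=\frac t{\gamma_i}+\sum_{j\ne i}m_j(t).
\]
For $\gamma_j>0$, write $\eta_j=\kappa_j+\ln\gamma_j$. The link with the tangency system is that
\begin{equation}\label{eq:scale}
\kappa_j=\kappa_j(s):=\ln\frac{p_j}{b_i}+\frac{b_i-b_j}{s}\quad\text{gives}\quad
q_j=s\,m_j\Big(\frac{\gamma_ix}{s}\Big),\quad\Theta_i=sK\Big(\frac{\gamma_ix}{s}\Big),\quad\eta_j=u_j-u_i .
\end{equation}

\begin{lemma}[Variations of the total mass]\label{lem:shape}\leavevmode
\begin{enumerate}
\item[(a)] Suppose that all $\eta_j\le0$. Then $K$ is continuous on $(0,\infty)$, with limits $0$ and $\infty$. The set $\{t>1:K'(t)<0\}$ is a bounded, possibly empty, interval, and $K$ is strictly increasing on each component of its complement.
\item[(b)] Suppose that some $j\ne i$ has $0<\gamma_j\le\gamma_i$ and $\eta_j\ge0$. Then, on $\{t>1:\psi(t)>\max_k\eta_k\}$, the function $K$ is first strictly decreasing and then strictly increasing. The first phase may be absent.
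\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives.} For $t>1$ we use $u=\psi(t)$ as the variable, and a dot denotes $d/du$. Put
\[
\omega=\frac1{t-1},\qquad V=\frac{1+\omega}{\gamma_i},\qquad w_j=\frac1{1-\gamma_jm_j}>0,\qquad V_j=m_jw_j .
\]
Then $\dot t/\gamma_i=V$, $\dot m_j=-V_j$, $\gamma_jV_j=w_j-1$, and
\[
\dot\omega=-\omega^2-\omega^3,\qquad\dot V=-\omega^2V,\qquad\dot w_j=w_j^2-w_j^3,\qquad\dot V_j=-w_j^2V_j .
\]
With $r_j=V_j/V$ and $R=\sum_{j\ne i}r_j$, we obtain $\dot K=V(1-R)$ and
\begin{equation}\label{eq:R}
\dot R=\sum_{j\ne i}r_j(\omega^2-w_j^2),\qquad
\ddot R=2\omega^2\dot R+\sum_{j\ne i}r_j\big(3w_j^4-2w_j^3-3\omega^4-2\omega^3\big).
\end{equation}
Also $R\to0$ as $t\to\infty$.

\emph{Step 2: an inequality.} Let $\bar t<1$ satisfy $\psi(\bar t)=\psi(t)$, and put $\bar w=1/(1-\bar t)$. We claim that
\begin{equation}\label{eq:laz}
0<\bar w-\omega<1,\qquad(\bar w-\omega)(\bar w-1)(3\omega+1)<2\omega^2 .
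\end{equation}
After clearing denominators, these three inequalities become $t+\bar t>2$, $t\bar t<1$ and $t\bar t(t+\bar t)<2$. For the last one, use the identity
\[
2(1-\bar t)^2-\bar t(t+\bar t-2)(t+2)=2-t\bar t(t+\bar t).
\]
With $2\theta=\ln(t/\bar t)=t-\bar t$, we have $t=\theta e^\theta/\sinh\theta$ and $\bar t=\theta e^{-\theta}/\sinh\theta$. The three inequalities then read $\theta>\tanh\theta$, $\theta<\sinh\theta$ and $\theta^3\cosh\theta<\sinh^3\theta$. The third is Lazarevi\'c's classical inequality. It follows by comparing the coefficients of $\theta^n/n!$, since $n(n-1)(n-2)\le(3^n-3)/4$ for odd $n$, strictly for $n\ge7$. The parametrization also shows that
\begin{equation}\label{eq:23}
\bar w-\omega\to\tfrac23\qquad\text{as }t\downarrow1 .
\end{equation}

\emph{Step 3: if all $\eta_j\le0$, then $\dot R=0$ and $R\le1$ imply $\ddot R<0$.} The hypothesis gives $w_j\le\bar w$ for all $j\ne i$. If all $w_j$ equal $\omega$, then $\ddot R=-4\omega^3R<0$. Otherwise $\dot R=0$ forces $z:=\min_jw_j<\omega<\max_jw_j$.

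We first show that
\begin{equation}\label{eq:z}
z\ge1+\omega-\bar w .
\end{equation}
If no $\gamma_j$ is negative, then $z\ge1$ and this follows from \eqref{eq:laz}. Suppose that $\gamma_k<0$. Then $z=w_k<1$, and the other $\gamma_j$ are positive. Put $w_i=-\omega$, $\alpha_i=R/\gamma_i$, and $\alpha_j=1/\gamma_j$ for $j\neq i$. With sums over all indices, we have
\[
\sum\alpha_j(w_j-1)=0,\qquad\sum\alpha_jw_j^2(w_j-1)=0,\qquad\sum\alpha_j\le0 .
\]
These follow respectively from the definition of $R$, from $\dot R=0$, and from \eqref{eq:psd} with $R\le1$. The roots of the cubic $P(w)=(w+\omega)(w-z)(w-1-\omega+z)$ sum to $1$, so $P(w)=w^2(w-1)+c(w-1)+P(1)$ for some $c$. Since $P(1)=(1+\omega)(1-z)(z-\omega)<0$, it follows that $\sum\alpha_jP(w_j)\ge0$. The terms of indices $i$ and $k$ vanish. There is at least one other term, and every other term has $\alpha_j>0$ and $w_j>z$. Hence some $w_j$ is at least $1+\omega-z$, which proves \eqref{eq:z}.

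Next we use the polynomial identity
\[
3w^4-2w^3-3\omega^4-2\omega^3=C(w^2-\omega^2)+\frac{(w+\omega)(w-z)}{\omega-z}\,Q(w),
\]
in which $C=3z^2+3\omega^2-2z+2\omega^2/(\omega-z)$ and
\[
Q(w)=(w-\omega)(\omega-z)(3w+3z-2)-2\omega^2 .
\]
By \eqref{eq:R} and $\dot R=0$, it suffices to prove that $Q(w_j)<0$ whenever $j\neq i$ and $w_j>z$. Such a $w_j$ is at least $1$, so this is clear if $w_j\le\omega$. If $\omega<w_j\le\bar w$, then $Q(w_j)\le Q(\bar w)$. The function $y\mapsto(\omega-y)(3\bar w+3y-2)$ has derivative $2-3(\bar w-\omega)-6y$, which is negative for $y\ge1+\omega-\bar w$ because $\bar w-\omega<1$. Hence \eqref{eq:z} and \eqref{eq:laz} give
\[
Q(\bar w)\le(\bar w-\omega)(\bar w-1)(3\omega+1)-2\omega^2<0 .
\]

\emph{Step 4: proof of (a).} Every $m_j$ is defined and continuous on $(0,\infty)$, tends to $0$ at both ends, and increases on $(0,1]$. By Step 3, $R$ has no local minimum with value at most $1$. So $\{R>1\}$ is an interval, bounded because $R\to0$. Since $R$ is analytic, it equals $1$ only at isolated points. This proves (a).

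\emph{Step 5: proof of (b).} Lower each $\kappa_k$ with $\eta_k>0$ until $\eta_k=0$, and mark the resulting quantities with a tilde. For such $k$ we have $w_k\ge\tilde w_k=\bar w$, and
\[
r_k-\tilde r_k=\tilde r_k\,(V_k/\tilde V_k-1),\qquad V_k/\tilde V_k=\frac{w_k-1}{\bar w-1}\ge1 .
\]
The logarithmic derivatives of $\tilde r_k$ and $V_k/\tilde V_k$ are $\omega^2-\bar w^2<0$ and $\bar w^2-w_k^2\le0$. Thus $R-\tilde R$ is non-negative and non-increasing.

For the index $j$ in the hypothesis, $\tilde r_j=\frac{\gamma_i}{\gamma_j}\frac{\bar w-1}{\omega+1}$ tends to $\gamma_i/\gamma_j\ge1$ as $u\downarrow0$. Suppose that $\tilde R(u_0)<1$ and that the derivative of $\tilde R$ at $u_0$ is non-negative. Then $\tilde R$ takes smaller values just to the left of $u_0$, by Step 3 if the derivative is zero. So it has a local minimum below $1$ in $(0,u_0)$, contradicting Step 3. Therefore $R<1$ implies $\dot R<0$. The set $\{R<1\}$ is thus a half-line, and (b) follows by analyticity.
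\end{proof}

Call $i$ a \emph{dominant index} of $q$ if $\gamma_iq_i>s$. Part (a) of the next lemma is the usual second-order argument for the mean-field Potts model.

\begin{lemma}[Location of minimizers]\label{lem:min}
Let $q$ be a local minimizer of $F_s$.
\begin{enumerate}
\item[(a)] If $i$ is dominant, then $\gamma_jq_j<s$ for all $j\ne i$.
\item[(b)] Suppose that $i$ is dominant, or that no index is dominant and $u_i$ is maximal. Then $q=q^{(i)}(q_i;s)$, and $q_i$ is an up-crossing of $\Theta_i(\cdot;s)$.
\item[(c)] Suppose that $q$ is a global minimizer, that $i$ is dominant, and that $\gamma_j\ge\gamma_i$ and $u_j\ge u_i$ for some $j\ne i$. Then $\gamma_j=\gamma_i$, $u_j=u_i$, and $F_s$ is invariant under the exchange of coordinates $i$ and $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\xi_j(0+)=+\infty$, the vector $q$ is positive, hence critical. Let $u$ be the common value of the $\xi_j(q_j)$. The second-order condition in the direction $e_i-e_j$ is $\xi_i'(q_i)+\xi_j'(q_j)\le0$, which gives (a) and the first assertion of (b).

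On each side of $q_i$, the function $\Theta_i-1$ has locally a constant non-zero sign. This follows from analyticity on $D_i(s)$ if $i$ is dominant, and from Lemma~\ref{lem:shape}(a) otherwise. If no index is dominant, $\Theta_i$ is strictly increasing up to $s/\gamma_i$. So in all cases only points $x>s/\gamma_i$ need attention. For such $x$, let $\hat q(x)$ be $q^{(i)}(x;s)$ with its $i$th coordinate replaced by $y(x)=x+1-\Theta_i(x;s)$. Near $q_i$ this is a probability vector, $y'>0$, and \eqref{eq:sep} gives
\begin{equation}\label{eq:path}
\frac{d}{dx}F_s(\hat q(x))=y'(x)\big[\xi_i(x)-\xi_i(y(x))\big].
\end{equation}
Recall that $\xi_i$ increases beyond $s/\gamma_i$. If $q_i\ge s/\gamma_i$ and $\Theta_i<1$ just to the right of $q_i$, the derivative \eqref{eq:path} is negative there. If $q_i>s/\gamma_i$ and $\Theta_i>1$ just to the left, it is positive there. Both contradict minimality, which proves (b).

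For (c), put
\[
A_k=\int_0^\infty(u-\xi_k(y))_+\,dy=\frac s{\gamma_k}\int_0^\infty(u-u_k-\psi(t))_+\,dt,\qquad k\in\{i,j\}.
\]
Let $q_i-\Delta$ be the smaller solution of $\xi_i=u$. Moving the mass $\Delta$ from $i$ to $j$ changes $F_s$ by
\[
\int_{q_i-\Delta}^{q_i}(\xi_i-u)+\int_{q_j}^{q_j+\Delta}(u-\xi_j)\le-A_i+A_j .
\]
Since $A_i>0$, this is negative unless $\gamma_j=\gamma_i$ and $u_j=u_i$. In that case $\xi_i=\xi_j$, and the invariance follows from \eqref{eq:sep}.
\end{proof}

\subsection{Dependence on $s$}

\begin{lemma}[Monotonicity of the curves]\label{lem:mono}
Let $v<s'<s$ and $j\ne i$. Then $q^{(i)}_j(x;s')\le q^{(i)}_j(x;s)$ in each of the following cases:
\begin{enumerate}
\item[(a)] $i=1$, $s'\ge\ell$ and $x\ge p_1$;
\item[(b)] $i=2$, $s<\ell$ and $x\ge p_2$;
\item[(c)] $i\ge2$ and $x\in D_i(s)$, in which case also $x\in D_i(s')$.
\end{enumerate}
The reverse inequality holds if $i=1$, $s'\ge\ell$ and $x\le p_1$.
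\end{lemma}

\begin{proof}
Put $r=x/p_i$. The number $q_j^{(i)}(x;s)$ is the smallest zero of
\[
\Lambda_s(y)=\ln\frac{y}{rp_j}+\frac{\gamma_i(x-p_i)-\gamma_j(y-p_j)}{s},
\]
which tends to $-\infty$ at $0$ and increases while $\gamma_jy\le s$. We have
\[
\Lambda_s(rp_j)=\frac{(b_i-b_j)(r-1)}{s},\qquad\text{and}\qquad
\Lambda_{s'}(y)=\Big(1-\frac s{s'}\Big)\ln\frac y{rp_j}\quad\text{if }\Lambda_s(y)=0 .
\]
In cases (a)--(c) we have $r\ge1$; in (c) this is because $b_i\le b_2<s$. We claim that $y=q_j^{(i)}(x;s)$ is at most $rp_j$. If $b_j\le b_i$, this follows from $\Lambda_s(rp_j)\ge0$. If $b_j>b_i$, it follows from $\gamma_jy\le\gamma_ix$. That inequality holds in (c) by definition, and in (b) because $u_2$ is maximal. Hence $\Lambda_{s'}(y)\ge0$, and the smallest zero of $\Lambda_{s'}$ is at most $y$.

In the last case of the lemma, $\Lambda_{s'}(rp_j)\le0$ and $\gamma_jrp_j<s'$. So the smallest zero $y'$ of $\Lambda_{s'}$ is at least $rp_j$. Then $\Lambda_s(y')=(1-s'/s)\ln(y'/(rp_j))\ge0$, which gives the reverse inequality.

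It remains to check that $x\in D_i(s')$ in (c). If $0<b_j\le b_i$, then $u_j\le u_i<\xi_i(x)$ at $s'$. If $b_j>b_i$, then
$\xi_i(x)-u_j=\psi(\gamma_ix/s)+(b_j-b_i)/s-\ln(b_j/b_i)$ increases when $s$ decreases.
\end{proof}

\begin{lemma}[One tangency on each path of roots]\label{lem:cont}
Let $x(s)$ be a continuous monotone function on an interval, with $\Theta_i(x(s);s)=1$. Put $q(s)=q^{(i)}(x(s);s)$. Suppose that, for all but finitely many $s$, we have $\gamma_jq_j(s)<s$ for all $j\ne i$. Then at most one $s$ satisfies both $E_i(x(s);s)=0$ and $q(s)\ne p$.
\end{lemma}

\begin{proof}
The path $q(s)$ is continuous. Away from the exceptional values, $q^{(i)}$ is smooth in $(x,s)$, so $q(s)$ has locally bounded variation. The chain rule for Stieltjes integrals gives
\[
d\big[F_s(q(s))\big]=\frac{|\mu_{q(s)}-\mu|^2}{2s^2}\,ds-\sum_j\xi_j(q_j(s))\,dq_j(s).
\]
The sum vanishes, because the $\xi_j(q_j)$ are equal and $\sum_jq_j=1$. So $F_s(q(s))=E_i(x(s);s)$ is non-decreasing. At a zero with $q(s)\ne p$ we have $\mu_{q(s)}\ne\mu$, so the function is strictly increasing nearby and has no other zero.
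\end{proof}

For $v<s<\ell$, Lemma~\ref{lem:shape}(a) applies to $\Theta_2(\cdot;s)$. Call $s$ a \emph{merging value} if this function has a local maximum equal to $1$. An up-crossing is lost when $s$ decreases through such a value. The next lemma shows that this happens at most once, and that no new root appears afterwards.

\begin{lemma}[No new root below a merging value]\label{lem:merge}
If $s_*\in(v,\ell)$ is a merging value and $v<s<s_*$, then $\Theta_2(\cdot;s)=1$ has exactly one root, and $s$ is not a merging value.
\end{lemma}

\begin{proof}
Take $i=2$ in \eqref{eq:scale}. Let $K_*$ and $K$ correspond to $s_*$ and $s$. We compare both with the function $\widehat K$ built from the constants $\kappa_1(s_*)$ and $\kappa_j(s)$, $j\ge3$. Lemma~\ref{lem:shape}(a) applies to all three.

Since $b_1>b_2\ge b_j$ for $j\geq3$, we have $\kappa_1(s_*)>\kappa_1(s)$ and $\kappa_j(s)\ge\kappa_j(s_*)$. So $\widehat K$ uses the larger constant in every coordinate. Both $m_j$ and $V_j=m_j/(1-\gamma_jm_j)$ increase with $\kappa_j$. Therefore
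\[
\widehat K>K\qquad\text{and}\qquad\widehat K'\le\min(K',K_*')\qquad\text{on }(1,\infty).
\]
Choose $t_*>1$ with $K_*'(t_*)<0$. As $s_*$ is a merging value, $s_*K_*\le1$ on $(0,t_*]$.

Suppose that $sK$ has a local maximum with value at least $1$. Slightly to its right there is $t_0>1$ with $K'(t_0)<0$ and $s\widehat K(t_0)>1$. Then $\widehat K'$ is negative at $t_0$ and at $t_*$, hence between them. So $t=\min(t_0,t_*)$ satisfies $s\widehat K(t)>1$.

Put $x=st/\gamma_2>p_2$ and $t'=\gamma_2x/s_*<t$. Let $m_1$ be the function with constant $\kappa_1(s_*)$. Since $\eta_1<0$, it satisfies $\gamma_1m_1(\tau)<\min(\tau,1)$, and so
\[
\frac{d\ln m_1}{d\ln\tau}=\frac{1-\tau}{1-\gamma_1m_1(\tau)}\le1 .
\]
Thus $m_1(\tau)/\tau$ is non-increasing, and $s\,m_1(t)\le s_*m_1(t')=q_1^{(2)}(x;s_*)$. Applying Lemma~\ref{lem:mono}(b) to the coordinates $j\geq3$, we get
\[
s\widehat K(t)=x+s\,m_1(t)+\sum_{j\ge3}q_j^{(2)}(x;s)\le\Theta_2(x;s_*)=s_*K_*(t')\le1,
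\]
a contradiction. So $\Theta_2(\cdot;s)$ either is strictly increasing or has its local maximum below $1$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We start with the number of solutions. We repeatedly use the fact that after a small change of $s$, there is still an up-crossing near any given one. Hence the up-crossings depend continuously on $s$ wherever their number is the largest that Lemma~\ref{lem:shape} allows.

\paragraph{The dominant solutions.}
Let $i\ge3$ with $\gamma_i>\gamma_2$, or let $i=2$ with $\gamma_2>\gamma_1$ and $s>\ell$. By \eqref{eq:order}, Lemma~\ref{lem:shape}(b) applies, with $j=2$ or $j=1$ respectively. So $D_i(s)$ contains at most one up-crossing. It exists exactly when $\{x\in D_i(s):\Theta_i(x;s)<1\}$ is non-empty, and it is the supremum of this set. By Lemma~\ref{lem:mono}(c), the set grows as $s$ decreases. The up-crossing is therefore defined on an interval of values of $s$, on which it is monotone and continuous. Lemma~\ref{lem:cont} leaves at most one admissible solution.

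\paragraph{The system $(T_1)$ for $s\ge\ell$.}
By Lemma~\ref{lem:shape}(a) there are at most two up-crossings. For $s>v$, one of them is $p_1$, by Lemmas~\ref{lem:dual} and~\ref{lem:min}(b). A second one exists exactly when $(y-p_1)(\Theta_1(y;s)-1)<0$ for some $y$. By Lemma~\ref{lem:mono}, this inequality persists, with the same $y$, as $s$ decreases. So the second up-crossing is defined on an interval of values of $s$ and stays on one side of $p_1$. It equals $\sup\{x:\Theta_1<1\}$ on the right and $\inf\{x:\Theta_1>1\}$ on the left. It is thus monotone and continuous.

An equality $\gamma_jq_j=s$ with $j\ne1$ requires $\gamma_1x=s$ and $u_j=u_1$, hence $s=\ell$ or $b_1=b_2$. If $b_1=b_2$, then $p_1<s/\gamma_1$, so $\Theta_1(s/\gamma_1;s)>1$ and $s/\gamma_1$ is not a root. Thus Lemma~\ref{lem:cont} applies and leaves at most one admissible solution.

\paragraph{The system $(T_2)$ for $v<s<\ell$.}
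At $x=p_2$ we have $q_j=p_j$ for $j\ge2$, and $q_1<p_1$ because $b_1>s$. So $\Theta_2<1$ on $(0,p_2]$, and all roots lie in $(p_2,1)$. By Lemma~\ref{lem:shape}(a), the up-crossings are
\[
x^-(s)=\inf\{x:\Theta_2(x;s)>1\}\qquad\text{and}\qquad x^+(s)=\sup\{x:\Theta_2(x;s)<1\},
\]
which may coincide. Both are non-increasing in $s$, by Lemma~\ref{lem:mono}(b). By compactness, $x^-$ is continuous at each $s$ where it is the smallest root, and $x^+$ is continuous at each $s$ where it is the largest root.

By Lemma~\ref{lem:merge} there is at most one merging value $s_*$. Put $s_*=v$ if there is none. On $(s_*,\ell)$, $x^-$ is the smallest root, so it is continuous there. On $(v,s_*]$, $x^+$ is the largest root and the only up-crossing, so it is continuous at every point of this interval.

Suppose that $x^-(s_0)<x^+(s_0)$ for some $s_0\in(s_*,\ell)$. Choose $y$ between these roots with $\Theta_2(y;s_0)<1$. Then $\Theta_2(y;s)<1$ for all $s\in(v,s_0]$. By continuity of $x^-$, we have $x^-<y<x^+$ throughout $(s_*,s_0]$. So there are two up-crossings on this interval, and $x^+$ is continuous on all of $(v,s_0]$.

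Let $J$ be the union of $(v,s_*]$ and of all these intervals $(v,s_0]$. Every up-crossing lies on one of two continuous monotone paths: $x^-$ over $(s_*,\ell)$, or $x^+$ over $J$. On either path, an equality $\gamma_jq_j=s$ with $j\ne2$ requires $\gamma_2x^\pm(s)=s$, which holds for at most one $s$. Lemma~\ref{lem:cont} leaves at most two admissible solutions.

\paragraph{Formula \eqref{eq:main}.}
If $F_s(q)=0$ with $q\ne p$, then $F_{s'}(q)<0$ for $s'<s$, so $\so\ge s$. This applies to every admissible solution. If $\gamma_1=\gamma_2$ and $p_1>p_2$, it applies to $s=\ell$, with $q$ obtained from $p$ by exchanging $p_1$ and $p_2$. If $\gamma_1=\gamma_2$ and $p_1=p_2$, then $\ell=b_2\le v$. So $\so$ is at least the right side of \eqref{eq:main}.

Conversely, suppose that $s=\so>v$. We must show that $s$ lies in some $\cS_i$. This is clear if $\gamma_1=\gamma_2$ and $s=\ell$, so we exclude that case. The vector $p$ is a global minimizer of $F_s$. If $s\le\ell$, then $b_1>s$, so $1$ is a dominant index of $p$, and $u_2\ge u_1$. Lemma~\ref{lem:min}(c) and \eqref{eq:order} then show that
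\begin{equation}\label{eq:below}
s\le\ell\quad\Longrightarrow\quad\gamma_2<\gamma_1 .
\end{equation}
By Lemma~\ref{lem:dual} there are global minimizers $q\ne p$. Choose one whose dominant index $i$ is smallest, where $i=0$ means that there is none. In each case below, Lemma~\ref{lem:min}(b) supplies the admissible solution.
\begin{itemize}
\item Let $i=0$. Then $s\in\cS_1$ if $s\ge\ell$. If $s<\ell$, then $s\in\cS_2$ by \eqref{eq:below}.
\item Let $i=1$. If $s<\ell$, then by \eqref{eq:below} and Lemma~\ref{lem:shape}(b) with $j=2$, the set $D_1(s)$ contains only one up-crossing. Both $p_1$ and $q_1$ are up-crossings in it, so $q=p$, a contradiction. Hence $s\ge\ell$ and $s\in\cS_1$.
\item Let $i=2$. If $s<\ell$ or $\gamma_2>\gamma_1$, then $s\in\cS_2$ by \eqref{eq:below}. Otherwise $u_1\ge u_2$ and $\gamma_1\ge\gamma_2$, and Lemma~\ref{lem:min}(c) forces equality in both. Then $s\ne\ell$, so $p_1=p_2$ by \eqref{eq:order}. Exchanging $q_1$ and $q_2$ contradicts the choice of $i$.
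\item Let $i\ge3$. Suppose that $\gamma_j\ge\gamma_i$ for some $2\le j<i$. By \eqref{eq:order} and Lemma~\ref{lem:min}(c), $\gamma_j=\gamma_i$ and $u_j=u_i$. As $b_i,b_j<s$, this gives $p_j=p_i$, and exchanging $q_i$ and $q_j$ again contradicts the choice of $i$. So $\gamma_i>\max(\gamma_2,\dots,\gamma_{i-1})$ and $s\in\cS_i$. \qed
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:closed}}

Here $\cS_2=\{\ell\}$ and $\cS_i=\emptyset$ for $i\ge3$, so the first assertions follow from Theorem~\ref{thm:main}. In particular $\so\ge\ell$, with equality if and only if $F_\ell\ge0$.

Fix $s=\ell$, and write $a=\ell/\gamma$ and $\Theta=\Theta_1(\cdot;\ell)$. By \eqref{eq:order}, $u_1=u_2$ is maximal. By Lemma~\ref{lem:min}(b) and (c), some global minimizer of $F_\ell$ is $q^{(1)}(x;\ell)$ for an up-crossing $x$. Both parts of Lemma~\ref{lem:shape} apply. So $\Theta$ is strictly increasing on $(0,a]$, strictly decreasing on an interval $[a,a']$ with $a'\ge a$, and strictly increasing afterwards.

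(i) The point $p_1>a$ is a root. If $\Theta(a)<1$ it is the only root, so $\min F_\ell=F_\ell(p)=0$.

Let $\Theta(a)\ge1$, and put $q^\circ=q^{(1)}(x^\circ;\ell)$, so that $F_\ell(q^\circ)=E_1(x^\circ;\ell)$. If $p_1>a'$, every up-crossing is $x^\circ$ or $p_1$. Then $\min F_\ell=\min(F_\ell(q^\circ),0)$, as required.

If $p_1\le a'$, we show that $F_\ell(q^\circ)<0$, so that both sides of the equivalence fail. We have $\xi_1=\xi_2$, so $\xi_1(p_2)=\xi_1(p_1)=0$ and $\Theta(p_2)=1-p_1+p_2<1$. Hence $x^\circ>p_2$, and there is $x'\in[a,p_1)$ with $\xi_1(x')=\xi_1(x^\circ)$. The path $\hat q(x)$ of \eqref{eq:path}, for $x'\le x\le p_1$, joins $q^\circ$ to $p$. For $x'<x<p_1$, let $\bar x<x^\circ$ be the other solution of $\xi_1(\bar x)=\xi_1(x)$. Then
\[
y(x)=x+1-\Theta(x)=\bar x+1-\Theta(\bar x),\qquad\Theta(\bar x)<1<\Theta(x).
\]
So $\bar x<y(x)<x$, and $\xi_1(y(x))<\xi_1(x)$. By \eqref{eq:path}, $F_\ell$ increases strictly along the path, and $F_\ell(q^\circ)<0$.

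(ii) Now $a=p_1$ is a root. In the notation of the proof of Lemma~\ref{lem:shape}, for $x>a$,
\[
\frac{d\Theta}{du}=p_1(2+\omega-\bar w)-\sum_{j\ge3}\frac{q_j}{1-\gamma_jq_j/\ell}.
\]
By \eqref{eq:23}, as $x\downarrow a$ this tends to the right side of \eqref{eq:43} minus its left side. If the limit is negative, $p_1$ is not an up-crossing. Then $p$ is not a minimizer, by Lemma~\ref{lem:min}(b), and $\so>\ell$.

If the limit is positive, then $a'=a$ and $\Theta$ is increasing. If it is zero, lower $\kappa_3,\dots,\kappa_N$ by $\varepsilon>0$. The limit becomes positive, so the modified function is increasing by Lemma~\ref{lem:shape}. Letting $\varepsilon\to0$ gives $a'=a$ again. In both cases $p_1$ is the only root, and $F_\ell\ge0$. \qed

\section{Proofs for Section~\ref{sec:three}}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Here $(\gamma_1,\gamma_2,\gamma_3)=(2,2,-1)$, so Theorem~\ref{thm:closed} applies with $\ell=2L(p_1,p_2)$. If $p_1=p_2$, the left side of \eqref{eq:43} equals $2p_1p_3$. The condition is then $p_3\le\frac23$, that is, $p_1\ge\frac16$.

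Let $p_1>p_2$, and put $\theta=\frac12\ln(p_1/p_2)$. Then $\mu=p_1-p_2=\ell\theta$, and
\[
g_Y(-\theta;\ell)=-\tfrac12\mu\theta-\ln\big(p_3+2\sqrt{p_1p_2}\big).
\]
The inequality in \eqref{eq:region} says that this number is non-negative, so it is necessary. To see that it is sufficient, suppose that the root $x^\circ$ of Theorem~\ref{thm:closed}(i) exists. Since $\xi_1=\xi_2$, the critical point $q^\circ$ has $q_1^\circ=q_2^\circ$, and hence mean zero. A critical point $q$ of $F_s$ satisfies $q_j\propto p_je^{\lambda a_j}$ with $\lambda=(\mu_q-\mu)/s$, and therefore $F_s(q)=g_Y(\lambda;s)$. For $q^\circ$ we get $\lambda=-\theta$. Thus $E_1(x^\circ;\ell)=g_Y(-\theta;\ell)\ge0$, and Theorem~\ref{thm:closed}(i) gives $\so=\ell$.
\end{proof}

\end{document}
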